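# On the Number of Scenarios Needed to Clear a Risk-Averse Stochastic Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic electricity auction chooses pre-commitment from a sample, but generators are paid under the true distribution. We ask how large the sample must be for the setpoint to be an approximate equilibrium. Without risk trading, no clearing rule has a sample size guarantee that is independent of the network. This holds with two inflexible generators and any law-invariant coherent risk measures with bounded spectra, unless both generators are risk neutral. For two generators with bounded spectral measures, our logarithmic lower bound is tight in the bit length of the market data, at small fixed accuracy. With complete risk trading and finite mixtures of the mean and CVaR, a known perturbation technique removes the dependence on the network. The unperturbed auction can need a sample that is linear in the network size.

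## 1. Introduction

Slow thermal units must choose their operating points before wind and solar output is known. Stochastic dispatch selects these pre-commitment setpoints by solving a two-stage stochastic program, and prices energy once the uncertainty is resolved [9, 17]. Cory-Wright and Zakeri [5] analyse two risk-averse versions of this auction. In the first, risk cannot be traded, and the outcome is a competitive equilibrium which need not be unique [6]. In the second, participants trade Arrow–Debreu securities, and the outcome solves a risk-averse planning problem [10]. For each auction, they characterize pre-commitment and bound the generators' expected profits.

These results concern the true distribution, whereas an auction is cleared on a finite ensemble. In [5], this gap is bridged by the convergence of sample average approximation (SAA) [13, 15]. That convergence concerns a fixed market, and it controls the distance to a solution. A generator's income, however, depends on nodal prices, which can jump under an arbitrarily small change of setpoint. This leads us to ask: *How many scenarios does an operator need before generators are content with their setpoints?*

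The closest earlier work concerns subgradients in stochastic convex optimization. Tian and Royset [14] showed that subdifferentials obey no uniform law of large numbers in dimension two. Areces, Duchi and Sommers showed that empirical minimizers can be far from stationary [2]. They then showed that a small random linear tilt repairs this, for convex problems and related variational inequalities [3]. Their minimax lower bound is of order $\sqrt{\log d/N}$ for $N$ samples in dimension $d$, and so vanishes as $N$ grows. We show that risk aversion without risk trading creates an obstruction which no method can repair, and which is already present when $d=2$.

### 1.1. Contributions and Structure

Our main contributions are (a) a lower bound on the number of scenarios needed by *any* clearing rule when risk is not traded, and (b) a matching upper bound for two inflexible generators with bounded spectral risk measures. The paper is organized as follows:

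- In Section 2, we describe the market and show that DC networks can imitate linear programs.
- In Section 3.1, we prove (a) and (b). The lower bound is logarithmic in the network size. It applies to arbitrarily slight risk aversion, at an accuracy proportional to that aversion.
- In Section 3.2, we adapt the tilting method of [3] to complete risk trading with mean–CVaR mixtures, and obtain a sample size which does not depend on the network. We also show that, without a tilt, even the risk-neutral auction can need linearly many scenarios to approach cost recovery.

## 2. Background

### Notation

The scenario set $\Omega$ is finite and known, but its distribution $\mathbb P$ is unknown. Lines have positive susceptances and thermal limits, and $\mathcal F$ is the set of feasible DC flows. Generators $1,\dots,d$ are *inflexible*. They have fixed capacities $G_i>0$ and upward and downward deviation costs $r_{u,i},r_{v,i}>0$. We write $r_i=r_{u,i}+r_{v,i}$ and $\mathcal X=\prod_{i\le d}[0,G_i]$. All other generators deviate at no cost and may have random capacities.

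The *size* of a market is its total number of nodes, lines and generators. If its data are rational, its *length* $\ell\ge2$ is the largest encoding length of problem (1) below over $\omega\in\Omega$.

### 2.1. The Real-Time Market

Given a setpoint $x\in\mathbb R^d$ and a scenario $\omega$, the operator solves

$$
\begin{aligned}
Q(x,\omega)=\min\ & c^\top X+r_u^\top U+r_v^\top V\\
\text{s.t. }& \textstyle\sum_{i\in\mathcal T(j)}X_i+\tau_j(F)\ge D_j(\omega)\quad\forall j, &&[\lambda_j]\\
& X_i-U_i+V_i=x_i\quad\forall i\le d, &&[\rho_i]\\
& F\in\mathcal F,\quad 0\le X\le G(\omega),\quad U,V\ge0.
\end{aligned}\tag{1}
$$

Here $\mathcal T(j)$ is the set of generators at node $j$, $D_j$ is its demand, and $\tau_j(F)$ is its net inflow. We assume that (1) is feasible. Then $Q(\cdot,\omega)$ is finite, convex and piecewise linear. The $i$th component of any subgradient lies in $[-r_{u,i},r_{v,i}]$. It equals $-r_{u,i}$ if $x_i<0$, and $r_{v,i}$ if $x_i>G_i$.

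By *clearing prices* at $x$ we mean a choice of optimal multipliers $\lambda(\omega)$ for each scenario. A price-taking generator $i$ at node $j(i)$ which pre-commits $y\in[0,G_i]$, and then adjusts optimally, earns

$$
\pi_i(y)=y\,h_i+G_i\,(\lambda_{j(i)}-c_i-r_{u,i})_+,\qquad
h_i=\min\{r_{u,i},\max\{-r_{v,i},\lambda_{j(i)}-c_i\}\}.\tag{2}
$$

**Lemma 1.** *Let $x\in\mathcal X$ and $\omega\in\Omega$.*

*(a) All clearing prices satisfy $-h\in\partial Q(x,\omega)$.*

*(b) For each $\rho\in\partial Q(x,\omega)$ there are clearing prices such that $h_i\le-\rho_i$ whenever $x_i<G_i$, and $h_i\ge-\rho_i$ whenever $x_i>0$.*

*Proof.* By duality, $\partial Q(x,\omega)$ consists of the optimal multipliers $\rho$. A pair $(\lambda,\rho)$ is optimal exactly when $\lambda$ clears the market and each $-\rho_i$ is a supergradient at $x_i$ of generator $i$'s profit, viewed as a concave function on $\mathbb R$. By (2), this function has slope $h_i$ on $[0,G_i]$. ∎

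### 2.2. On Networks Which Imitate Linear Programs

Our examples are built with the following lemma.

**Lemma 2.** *Consider a linear program with variables $x\in[0,1]^2$ and further bounded variables $y$, in which each scenario enforces a subset of a fixed list of inequalities. Let $\Psi(x,\omega)$ be its minimum over $y$. Suppose that $\Psi$ is finite on $[0,1]^2$, and that its slopes in $x_i$ lie in $[-r_{u,i},r_{v,i}]$.*

*Then there is a market with two inflexible generators, of unit capacity and with these deviation costs, in which $Q(x,\omega)-\Psi(x,\omega)$ does not depend on $x\in[0,1]^2$. Its size is linear in the number of variables and nonzero coefficients. For rational data, its length is polynomial in that of the program.*

*Proof.* See Appendix A.1. ∎

Only demand is random in these markets. Since (1) allows free disposal, this is equivalent to fixed demand with uncertain zero-cost wind.

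## 3. Two Risk-Averse Auctions Cleared on a Sample

By Kusuoka's theorem [7], a law-invariant coherent risk measure values a profit $Z$ at

$$
\mathcal A(Z)=\inf_{\varphi\in\Phi}\int_0^1\varphi(t)F_Z^{-1}(t)\,dt .
$$

Here $\Phi$ is a family of nonincreasing probability densities on $[0,1]$, called *spectra*. The functional $\mathcal A$ is monotone, superadditive, positively homogeneous and translation equivariant.

**Definition 3.** The measure $\mathcal A$ is *$M$-bounded* if $\varphi\le M$ for all $\varphi\in\Phi$, and *spectral* if $\Phi$ is a singleton. We write $p(\mathcal A)=\sup_{\varphi\in\Phi}\int_0^{1/2}\varphi$.

A fair lottery between $a\le b$ is worth $pa+(1-p)b$. We have $p\ge1/2$, with equality only for the expectation. An $M$-bounded measure satisfies

$$
|\mathcal A(Z)-\mathcal A(Z')|\le M\int|F_Z-F_{Z'}|\le M\,\mathbb E|Z-Z'|.\tag{3}
$$

With risk trading, let $\mathcal R(Z)=\max_{\zeta\in\mathcal D}\mathbb E[\zeta Z]$ be the system's risk measure for costs, where $\mathcal D$ is the intersection of the participants' risk sets. Securities are priced by a worst-case density $\zeta$, and a hedged generator values its profit at these prices [5, 10].

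**Definition 4.** A setpoint $x\in\mathcal X$ is an *$\varepsilon$-equilibrium without risk trading* if there are clearing prices at $x$ such that

$$
\mathcal A_i(\pi_i(x_i))\ge\max_{y\in[0,G_i]}\mathcal A_i(\pi_i(y))-\varepsilon r_iG_i\qquad\text{for all } i\le d.
$$

It is an *$\varepsilon$-equilibrium with risk trading* if the same holds with every $\mathcal A_i(\cdot)$ replaced by $\mathbb E[\zeta\,\cdot\,]$, for some $\zeta\in\mathcal D$ attaining $\mathcal R(Q(x,\cdot))$.

For $\varepsilon=0$ these are the two auctions of [5], under the true distribution. A *rule* is a possibly randomized map from $N$ independent scenarios to a setpoint. It may use everything about the market except $\mathbb P$, and has unlimited computing power.

Only the setpoint has to come from the sample. Thus our lower bounds hold however ties between prices are broken, while our upper bounds assert that some way of breaking them works.

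### 3.1. Sampled Dispatch Without Risk Trading

We hide the equilibrium in the ternary digits of $x_1$, and let each scenario erase a few of those digits. Oscillating kinks are also the mechanism in [14], and our linear program is a deformed product in the sense of [1]. The additional point here is that the sample itself fails to determine any acceptable setpoint.

Let $a(t)=(t-\tfrac13)_+$ and $b(t)=(\tfrac23-t)_+$, and define

$$
T(t)=9t-4-6a(t)+6b(t).
$$

Thus $T$ equals $3t$, $2-3t$ and $3t-2$ on the three pieces cut out by $\frac13$ and $\frac23$. Put $s_1=3x_1-1$ and $s_{k+1}=T(s_k)$. For $\nu>0$ and a word $w\in\{0,1,*\}^n$, let

$$
g_w(x_1)=\nu\sum_{k=1}^n30^{-k}\Big[(2-\mathbf 1_{w_k=0})\,a(s_k)+(2+\mathbf 1_{w_k=1})\,b(s_k)\Big],\qquad g=g_{*\cdots*}.
$$

Given $u\in\{0,1\}^n$, say that $x_1$ *violates* position $k$ if $u_k=0$ and $s_k>\frac13$, or if $u_k=1$ and $s_k<\frac23$. Let $J_u$ be the set of $x_1\in[0,1]$ which violate no position. The sets $J_u$ are pairwise disjoint.

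**Lemma 5.** *(a) On $[0,1]$, $g_w$ is $(\nu/3)$-Lipschitz and $0\le g_w\le\nu/3$. It is the value of a linear program with $O(n)$ nonzero coefficients, in which $w$ selects the enforced inequalities.*

*(b) Let $k$ be the first position of $u$ violated by $x_1$. Suppose that $w_j\in\{u_j,*\}$ for all $j$, and that $w_k=u_k$. If $u_k=1$, then $x_1<\frac23$ and $g_w(x_1)>g(x_1)$. If $u_k=0$, then $x_1>\frac13$ and $g_w(x_1)<g(x_1)$.*

*Proof.* (a) The map $T$ and each bracket are 3-Lipschitz, so $g_w$ has Lipschitz constant at most $3\nu\sum_k10^{-k}\le\nu/3$. Also $g_w(\frac13)\le2\nu/29$, which gives the bound on its values.

Replace $a(s_k)$ and $b(s_k)$ by variables $a_k\ge\max\{0,s_k-\frac13\}$ and $b_k\ge\max\{0,\frac23-s_k\}$, and impose $s_{k+1}=9s_k-4-6a_k+6b_k$. We claim that the minimum sets every $a_k$ and $b_k$ to its lower bound. By backward induction, the optimal cost of the stages after $k$ is $(\nu30^{-k}/9)$-Lipschitz in $s_{k+1}$. Raising $a_k$ or $b_k$ by $t$ therefore costs at least $\nu30^{-k}t$, and saves at most two thirds of that amount. Finally, represent the $k$th bracket by an epigraph variable with three inequalities, of which $w_k$ selects one.

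(b) We have

$$
g_w-g=\nu\sum_j30^{-j}\big[\mathbf 1_{w_j=1}b(s_j)-\mathbf 1_{w_j=0}a(s_j)\big],
$$

and the terms with $j<k$ vanish. Suppose that $u_k=1$, so that $b(s_k)>0$. Since $T(\frac23)=T(0)=0$, we have $a(s_j)\le|s_j|\le3^{j-k}b(s_k)$ for $j>k$. Hence $g_w-g\ge\frac89\nu30^{-k}b(s_k)>0$. Moreover, $T$ maps $[1,\infty)$ into itself, so $s_1<1$.

If $u_k=0$, we use $T(\frac13)=T(1)=1$ to get $b(s_j)\le3^{j-k}a(s_k)$, and use the fact that $T$ maps $(-\infty,0]$ into itself. ∎

**Theorem 6.** *Let $\mathcal A_1,\mathcal A_2$ be $M$-bounded risk measures which are not both the expectation. Put*

$$
\Delta=p(\mathcal A_1)+p(\mathcal A_2)-1>0,\qquad\eta=\Delta/(8M).
$$

*For every $n\ge1$ there is a market of size $O(n)$, whose two inflexible generators have these risk measures, with the following property. For every $N$ and every rule there is a distribution under which an exact equilibrium exists, but the rule returns a $(\Delta/100)$-equilibrium without risk trading with probability at most*

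$$
\exp(-n\eta^N/2).
$$

*The market has $G_i=1$ and $r_{u,i}=r_{v,i}=2$. If $p(\mathcal A_1)$ and $p(\mathcal A_2)$ are rational, its length is polynomial in $n$.*

In particular, if $N\le\log n/(2\log(1/\eta))$, then the success probability is at most $e^{-\sqrt n/2}$.

*Proof.* **Step 1: the market.** Write $p_i=p(\mathcal A_i)$. Set $\sigma_S=(1-p_1+p_2)/2$ and $\sigma_R=1-\sigma_S$, both of which lie in $[\frac14,\frac34]$. Define $o^S,o^R\in\mathbb R^2$ by

$$
\begin{aligned}
o^R_1&=o^S_1+1, & p_1(o_1^S+\sigma_S/2)+(1-p_1)(o_1^R+\sigma_R/2)&=0,\\
o^S_2&=o^R_2+1, & p_2(o_2^R+\sigma_R/2)+(1-p_2)(o_2^S+\sigma_S/2)&=0.
\end{aligned}
$$

Take $\nu=\Delta/8$, and let $e_w(x)=1-x_1-x_2+g_w(x_1)$ and $e=e_{*\cdots*}$. There is one *signal* scenario for each word $w$, and one *reference* scenario $R$. Their costs are

$$
\Psi(x,w)=\sigma_S\,(e_w(x))_+-o^S\!\cdot x,\qquad
\Psi(x,R)=\sigma_R\,(e(x))_+-o^R\!\cdot x.
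$$

Every offset lies in $[-\frac78,1]$, so all slopes of $\Psi$ lie in $(-2,2)$. Lemmas 2 and 5(a) realize $\Psi$ in a market of size $O(n)$.

For $u\in\{0,1\}^n$, define $\mathbb P_u$ as follows. The reference scenario has probability $\frac12$. Otherwise, the scenario is the word obtained from $u$ by replacing each letter by $*$ independently with probability $\eta$.

Let $Z_i(\theta_S,\theta_R)$ equal $o_i^S+\sigma_S\theta_S$ on signal scenarios and $o_i^R+\sigma_R\theta_R$ on the reference scenario. For $\theta_S,\theta_R\in[0,1]$, the signal outcome is the worse one for generator 1, and the reference outcome is the worse one for generator 2. Since

$$
p_1\sigma_S-(1-p_1)\sigma_R=p_2\sigma_R-(1-p_2)\sigma_S=\Delta/2,
$$

we obtain

$$
\mathcal A_1(Z_1(1,0))=\mathcal A_2(Z_2(0,1))=\tfrac\Delta4,\qquad
\mathcal A_1(Z_1(0,1))=\mathcal A_2(Z_2(1,0))=-\tfrac\Delta4.\tag{4}
$$

**Step 2: every approximate equilibrium has $x_1\in J_u$.** Let $x\in\mathcal X$ with $x_1\notin J_u$, and fix any clearing prices. Let $k$ be the first violated position. Let $E$ be the event that the scenario is a signal with $w_k=*$, so that $\mathbb P_u(E)=\eta/2$.

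By Lemma 1(a), $h_i\ge-\partial_i^+\Psi$ if $x_i<1$, and $h_i\le-\partial_i^-\Psi$ if $x_i>0$, where $\partial_i^\pm$ are the one-sided partial derivatives. By Lemma 5(b), on signal scenarios outside $E$ we have $e_w>e$ if $u_k=1$, and $e_w<e$ if $u_k=0$. As the slopes and values of $g_w$ are at most $\Delta/24$ in absolute value, one of the following cases holds.

| $u_k$ | $e(x)$ | Position | Marginal profit |
|---|---|---|---|
| $1$ | $\ge0$ | $x_1<2/3$ | $h_1\ge Z_1(1,0)-\Delta/24-\mathbf 1_E$ |
| $1$ | $<0$ | $x_2>1/3$ | $h_2\le Z_2(1,0)$ |
| $0$ | $\le0$ | $x_1>1/3$ | $h_1\le Z_1(0,1)+\Delta/24+\mathbf 1_E$ |
| $0$ | $>0$ | $x_2<3/4$ | $h_2\ge Z_2(0,1)$ |

By (3), the term $\mathbf 1_E$ changes a value by at most $M\eta/2=\Delta/16$. Hence (4) gives, in the four cases respectively,

$$
\mathcal A_1(h_1)\ge\tfrac\Delta8,\qquad
\mathcal A_2(h_2)\le-\tfrac\Delta4,\qquad
\mathcal A_1(h_1)\le-\tfrac\Delta8,\qquad
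\mathcal A_2(h_2)\ge\tfrac\Delta4.
$$

In the first and fourth cases, superadditivity shows that moving to $y=1$ gains at least $(1-x_i)\mathcal A_i(h_i)$. In the other two cases $h_i<r_{u,i}$ in every scenario. Then $\pi_i(y)=yh_i$, and moving to $y=0$ gains $-x_i\mathcal A_i(h_i)$. In every case, some generator gains at least $\Delta/24>(\Delta/100)\,r_iG_i$.

**Step 3: an equilibrium exists.** The points $s_1\in[0,1]$ whose first ternary digits are $2u_1,\dots,2u_n$ form an interval, and the corresponding points $x_1$ lie in $J_u$. Take $x_1$ in the interior of this interval, and choose $x_2\in(0,1)$ with $e(x)=0$. Near $x_1$ we have $g_w=g$ for every $w$ in the support of $\mathbb P_u$.

Fix $g'\in\partial g(x_1)$. For any $\theta_S,\theta_R\in[0,1]$, Lemma 1(b) provides clearing prices with

$$
h_1=Z_1\big((1-g')\theta_S,(1-g')\theta_R\big),\qquad h_2=Z_2(\theta_S,\theta_R).
$$

By (4) and monotonicity, $\mathcal A_1(h_1)$ is negative when $\theta_S=0$ and positive when $\theta_S=1$. The same holds for $\mathcal A_2(h_2)$ and $\theta_R$. By the Poincaré–Miranda theorem, both vanish for some $(\theta_S,\theta_R)$. At those prices, each generator is indifferent between all of its setpoints.

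**Step 4: the sample does not determine $u$.** Draw $u$ uniformly at random. Let $Y$ be the number of positions erased in every sampled signal scenario. Given the sample, $u$ is uniform on $2^Y$ words. The sets $J_u$ are disjoint, so by Step 2 any rule succeeds with conditional probability at most $2^{-Y}$.

Since $Y$ stochastically dominates a $\mathrm{Binomial}(n,\eta^N)$ variable, the average success probability is at most $(1-\eta^N/2)^n\le\exp(-n\eta^N/2)$. Some $u$ is no better than the average. ∎

**Remark 7.** Theorem 6 is consistent with the convergence of SAA in each fixed market. It shows that, in terms of profits, neither SAA nor any replacement converges uniformly over markets.

If we leave finite networks and admit arbitrary convex Lipschitz recourse costs, with profits $yh_i$ and $-h\in\partial\Psi$, then Steps 1, 2 and 4 also apply with $n=\infty$. In that case $Y=\infty$ almost surely. For every sequence of rules, there is then a single distribution under which the success probability is zero for all $N$.

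We now turn to upper bounds, for which we use the following sufficient condition.

**Lemma 8.** *Let the measures $\mathcal A_i$ be spectral, let $x\in\mathcal X$, and let $\rho(\omega)\in\partial Q(x,\omega)$ for all $\omega$. If $|\mathcal A_i(-\rho_i)|\le\varepsilon r_i$ for all $i$, then $x$ is an $\varepsilon$-equilibrium without risk trading.*

*Proof.* Take prices from Lemma 1(b). Both terms in (2) are nondecreasing in $\lambda_{j(i)}$, and spectral measures are additive on comonotone variables. Therefore $\mathcal A_i(\pi_i(y))$ is affine in $y$, with slope $\mathcal A_i(h_i)$. This slope is at most $\varepsilon r_i$ if $x_i<G_i$, and at least $-\varepsilon r_i$ if $x_i>0$. ∎

The second generator in Theorem 6 is necessary.

**Proposition 9.** *If $d=1$ and $\mathcal A_1$ is spectral and $M$-bounded, then some rule returns an $\varepsilon$-equilibrium without risk trading with $\mathbb E[\varepsilon]=O(M/\sqrt N)$, uniformly over markets and distributions.*

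*Proof.* Let $h^-(x)\le h^+(x)$ be the negatives of the one-sided derivatives of $Q(\cdot,\omega)$. Both are nonincreasing in $x$. Choose $x\in[0,G_1]$ such that $\mathcal A_1(h^-(x))\le0\le\mathcal A_1(h^+(x))$ under the empirical distribution.

For fixed $t$, the events $\{h^\pm(x)>t\}$ are nested in $x$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [8], the largest error in their empirical probabilities has mean $O(N^{-1/2})$. Integrating over $t$ and using (3), the largest error in $\mathcal A_1(h^\pm(x))$ has mean $O(Mr_1/\sqrt N)$. Now apply Lemma 8 to a suitable convex combination of $h^-$ and $h^+$. ∎

For two generators, the logarithm in Theorem 6 is the right order.

**Theorem 10.** *Let $d=2$, let $\mathcal A_1,\mathcal A_2$ be spectral and $M$-bounded, and let the market have length $\ell$. For $\varepsilon,\delta\in(0,1)$, there is a rule which returns an $\varepsilon$-equilibrium without risk trading with probability at least $1-\delta$, under every distribution, whenever*

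$$
N\ge C\,M^2\varepsilon^{-2}\log\frac{\ell}{\varepsilon\delta}.
$$

*Here $C$ is an absolute constant.*

*Proof.* See Appendix A.2. ∎

Combining Theorems 6 and 10 yields:

**Corollary 11.** *Fix two bounded spectral measures, not both the expectation, with $p(\mathcal A_1)$ and $p(\mathcal A_2)$ rational. Fix $0<\varepsilon\le\Delta/100$. Over markets of length at most $\ell$ with two inflexible generators, $\Theta(\log\ell)$ scenarios are necessary and sufficient to find an $\varepsilon$-equilibrium without risk trading with probability $2/3$.*

### 3.2. Sampled Dispatch With Risk Trading

Risk trading makes all generators use the same density, so that clearing the market is a convex problem. This lets us use the random tilts of [3]. Recall from [11] that the mean of the highest $\beta$-fraction of a cost is

$$
\mathrm{CVaR}_\beta(Z)=\min_t\{t+\mathbb E(Z-t)_+/\beta\}.
$$

Suppose that $\mathcal R=\alpha_0\mathbb E+\sum_{k=1}^K\alpha_k\mathrm{CVaR}_{\beta_k}$. The weights sum to one, with $\alpha_0\ge0$, and with $\alpha_k>0$ and $\beta_k\in(0,1)$ for $k\ge1$. Put $M=\alpha_0+\sum_k\alpha_k/\beta_k$ and

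$$
f(x,t,\omega)=\alpha_0Q(x,\omega)+\sum_{k=1}^K\alpha_k\Big(t_k+\frac{(Q(x,\omega)-t_k)_+}{\beta_k}\Big).
$$

**Proposition 12.** *Let $0<\varepsilon<\min_{i,k}\{r_{u,i}/r_i,\ r_{v,i}/r_i,\ \beta_k,\ 1-\beta_k\}$ and $\xi=\varepsilon/(4M)$. Draw $v$ uniformly from $[-\xi,\xi]^{d+K}$, and let $(\hat x,\hat t)$ minimize*

$$
\frac1N\sum_{j=1}^Nf(x,t,\omega_j)-\sum_{i=1}^dMr_iv_ix_i-\sum_{k=1}^K\frac{\alpha_k}{\beta_k}v_{d+k}t_k.\tag{5}
$$

*If $N\ge2\xi^{-2}\big((d+K)\log(13/\xi^2)+\log(1/\delta)\big)$, then $\hat x$ is an $\varepsilon$-equilibrium with risk trading with probability at least $1-\delta$, in every market and under every distribution.*

*Proof.* See Appendix A.3. ∎

Suppose, for example, that all participants use the same mixture of the mean and one CVaR, and that $d=2$ and $r_{u,i}=r_{v,i}$. At small fixed accuracy, a bounded number of scenarios suffices on every network if risk is traded. If it is not traded, no bounded number suffices. The case $K=0$ covers risk-neutral markets, where the two notions of equilibrium coincide, so the hypothesis $\Delta>0$ in Theorem 6 is also necessary.

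The auctions of [5] contain no tilt. Under risk neutrality, both reduce to minimizing the sample mean of $Q$, and every generator recovers its costs in sample. Our last result is a quantitative network counterpart of the failures in [2, 14]. It shows that, out of sample, a generator can suffer almost the largest loss that (2) permits.

**Proposition 13.** *Let all participants be risk neutral. For all $n\ge N\ge1$ and $\gamma>0$, there is a market of size $O(n)$ with two inflexible generators of unit capacity, and a distribution, for which the following holds with probability at least $1-8N/n$. Every minimizer $\hat x$ of the $N$-scenario SAA has $\hat x_2\ge\frac12$, and its true expected cost is within $\gamma$ of optimal. However, at all clearing prices,*

$$
\mathbb E[\pi_2(\hat x_2)]\le-(1-8N/n)\,r_{v,2}\,\hat x_2 .
$$

*Proof.* See Appendix A.4. ∎

## 4. Conclusion

Risk trading affects whether an equilibrium can be found from data. Without it, arbitrarily slight risk aversion in one of two inflexible generators rules out any network-independent sample size. With it, a tilted auction has such a guarantee for mean–CVaR mixtures.

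Our lower bounds are worst-case results built on exponentially fine data, and they do not predict the behaviour of a typical grid. We do not know whether logarithmically many scenarios suffice for three or more inflexible generators without risk trading.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 2

*Normal form.* Replace $x$ by internal variables $z$, and rescale all variables to $[0,1]$. For each variable $\theta_j$, add a complement $\bar\theta_j$ and the rows $\theta_j+\bar\theta_j\in[0,1]$ and $\theta_j+\bar\theta_j\in[1,2]$. Let $\theta$ now denote all the variables, and include the rows $\theta_j\in[0,1]$.

Using complements, each inequality becomes $a\cdot\theta\in[b,\,b+\|a\|_1]$ with $a\ge0$ and $b\ge0$. Setting $b=0$ switches it off. Add two rows $\bar z_i+X_i\in[1,2]$, which say that $z_i\le X_i$. Every row now has the form

$$
|a_k\cdot\theta+X_{(k)}-D_k(\omega)|\le w_k,\qquad a_k\ge0,\quad D_k(\omega)\ge0,\quad w_k>0,
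$$

where $X_{(k)}=X_i$ in the two added rows and $X_{(k)}=0$ otherwise.

*The network.* Suppose first that the balance constraints are equalities. Create a ground node with angle $0$, a node with angle $\theta_j$ for each variable, and a node with demand $D_k(\omega)$ for each row. Place the inflexible generators at the two added rows.

Join row $k$ to each variable $j$ with $a_{kj}>0$, by a line with susceptance $a_{kj}$ and a nonbinding limit. Join it to the ground by a line with susceptance $1$ and limit $w_k/(1+\|a_k\|_1)$. Balance at row $k$ forces its angle to be

$$
\frac{a_k\cdot\theta+X_{(k)}-D_k(\omega)}{1+\|a_k\|_1}.
$$

Hence the limit on its ground line is exactly the $k$th row. Give the ground and each variable node a large fixed demand and a large flexible generator, so that their injections are unrestricted over the bounded feasible set.

*Costs.* The injections at the variable nodes equal $L\theta$, plus a linear function of $(X_1,X_2)$, plus a term depending only on $\omega$. Here

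$$
L=\sum_k\Big(\mathrm{diag}(a_k)-\frac{a_ka_k^\top}{1+\|a_k\|_1}\Big).
$$

By Cauchy–Schwarz, $L$ is positive definite. We can therefore choose the marginal costs at the variable nodes to produce any linear objective in $\theta$, and then choose $c_1,c_2$ to produce any linear term in $(X_1,X_2)$.

Choose them so that the generation cost is the program's objective plus $\sum_ir_{v,i}(X_i-z_i)$, up to a term depending only on $\omega$. The slopes of $\Psi$ are at most $r_{v,i}$, so $z=(X_1,X_2)$ is optimal. They are also at least $-r_{u,i}$, so $X_i=x_i$ is optimal once deviation costs are included.

*Free disposal.* Adding a constant to every marginal cost changes the total cost by a term depending only on $\omega$, and adds that constant to all prices. The pair $(x,\omega)$ enters only the right-hand side. Optimal duals can thus be taken from a fixed finite set of basic solutions. A large enough constant makes all marginal costs and all of these prices positive. The duals then remain feasible when the balance constraints are relaxed as in (1), so the optimal value is unchanged.

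The size bound is clear from the construction, and the length bound follows from Cramer's rule. ∎

### A.2. Proof of Theorem 10

*Smoothing.* Let $-H(z,\omega)$ be the gradient of the Moreau envelope of $Q(\cdot,\omega)$ with parameter $\mu$. Then $H$ is $(1/\mu)$-Lipschitz, $H_i$ is nonincreasing in $z_i$, and

$$
-H(z,\omega)\in\partial Q(y_\omega,\omega),\qquad y_\omega=z+\mu H(z,\omega).
$$

We claim that for a suitable $\mu=2^{-\mathrm{poly}(\ell)}$, each $z$ can be rounded to a point $x\in\mathcal X$ with $-H(z,\omega)\in\partial Q(x,\omega)$ for all $\omega$.

Each $Q(\cdot,\omega)$ is a maximum of affine functions whose coefficients have $\mathrm{poly}(\ell)$ bits. Require that, for every $\omega$, each piece active at $y_\omega$ is active at $x$. This is a system of linear inequalities in $x$ with $\mathrm{poly}(\ell)$-bit coefficients, and $z$ satisfies each of them up to $\mu2^{\mathrm{poly}(\ell)}$.

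If the system were infeasible, then by Helly's theorem at most three of its inequalities would be inconsistent. They would have a Farkas certificate with $\mathrm{poly}(\ell)$ bits, which contradicts their near-feasibility when $\mu$ is small. So a solution $x$ exists, and $\partial Q(y_\omega,\omega)\subseteq\partial Q(x,\omega)$. Projecting $x$ onto $\mathcal X$ preserves its subgradients, because $Q$ has constant slope in $x_i$ on each side of $[0,G_i]$. This proves the claim.

Assume also that $\mu r_i<1$, and put $\phi_i(z)=\mathcal A_i(H_i(z,\cdot))/r_i$ on the box $\prod_i[-1,G_i+1]$. The function $\phi_i$ is nonincreasing in $z_i$, positive at $z_i=-1$, and negative at $z_i=G_i+1$. By Lemma 8, it suffices to find $z$ with $|\phi_1(z)|,|\phi_2(z)|\le\varepsilon$.

Let $\xi=\varepsilon/7$. Choose $B=\mathrm{poly}(\ell)+O(\log(1/\varepsilon))$ so that each $\phi_i$ changes by at most $\xi$ when a coordinate moves by $2^{-B}$ times its range. Let $\hat\phi_i$ be computed from half of the sample. At any fixed point, (3) and the DKW inequality give

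$$
\mathbb P(|\hat\phi_i-\phi_i|>\xi)\le2\exp(-2\lfloor N/2\rfloor\xi^2/M^2).\tag{6}
$$

We arrange that all queries lie in a small set which does not depend on the half of the sample used to answer them. A similar counting device is used in adaptive data analysis [4].

*Searching a segment.* Let $\phi$ be $\phi_1$ or $\phi_2$. Take a vertical segment with $\phi\ge-\xi$ at one end and $\phi\le\xi$ at the other. *Exact bisection* takes $B$ steps guided by the sign of $\phi$, and its last midpoint has $|\phi|\le2\xi$. *Sample bisection* uses the sign of $\hat\phi$, and stops as soon as $|\hat\phi|\le3\xi$.

Suppose that the estimates are $\xi$-accurate at the exact midpoints. Then sample bisection follows the exact path, and stops at a point with $|\phi|\le4\xi$. In particular, it visits the first exact midpoint with $|\phi|\le4\xi$, which we call the *anchor*.

*Searching the box.* For a column $z_1$, run sample bisection on $\phi_2$. Let $\mathcal C(z_1)$ be the set of visited points with $|\hat\phi_2|\le5\xi$. This set contains the anchor. By monotonicity, $|\phi_2|\le6\xi$ on its convex hull.

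Compute $\mathcal C$ for the two boundary columns, and then bisect on $z_1$ for $B$ steps. At each step:

1. If $|\hat\phi_1|\le\xi$ at some point of $\mathcal C(z_1)$, return that point.
2. Otherwise, if $\hat\phi_1$ takes both signs on $\mathcal C(z_1)$, pass the segment between two such points to the final search.
3. Otherwise, move right if the common sign is positive, and left if it is negative.

Under accurate estimates, every move in case 3 follows the sign of $\phi_1$ at the anchor. That sign does not depend on the sample. Hence the visited columns form an initial part of a deterministic sequence. By induction, accuracy at a fixed set of at most $B(B+2)$ points is enough for all the statements above.

If all $B$ steps fall under case 3, we obtain points $P$ and $P'$ in adjacent columns. They satisfy $\phi_1(P)>0>\phi_1(P')$, and $|\phi_2|\le6\xi$ at both. Move $P'$ horizontally to a point $P''$ in the column of $P$. Then $\phi_1(P'')\le\xi$, and $|\phi_2|\le7\xi$ on the segment $PP''$. Pass this segment to the final search.

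The final search is sample bisection on $\phi_1$, using the other half of the sample. It returns a point with $|\phi_1|\le4\xi$ and $|\phi_2|\le7\xi$. A union bound in (6) over $O(B^2)$ estimates completes the proof. ∎

### A.3. Proof of Proposition 12

The following lemma is a piecewise linear form of the tilting principle of [3], and we claim no novelty for it. We include a short proof to keep the paper self-contained.

**Lemma 14.** *Let $f(\cdot,\omega)$ be convex and piecewise linear on $\mathbb R^q$, with subgradients in a fixed cube of side one. Let $F$ and $F_N$ be its true and sample means. Let $v$ be uniform on $[-\xi,\xi]^q$, where $\xi\le1$, and suppose that $F_N(z)-v\cdot z$ always has a minimizer $\hat z$. If $N\ge4q/\xi$, then $\partial F(\hat z)$ meets $[-2\xi,2\xi]^q$ except with probability at most $(13/\xi^2)^qe^{-N\xi^2/2}$.*

*Proof.* Call $z$ *bad* if some element of $\partial F_N(z)$ is at $\ell_\infty$-distance more than $\xi$ from $\partial F(z)$. Since $v\in\partial F_N(\hat z)$, it suffices to bound the probability that $\hat z$ is bad.

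Fix $z$, and condition on the samples indexed by a set $I$ of size $q$. If $z$ is bad, then by separation the directional derivatives satisfy $F_N'(z;y)-F'(z;y)>\xi$ for some $y$ with $\|y\|_1=1$. This difference is 1-Lipschitz in $y$, and the unit sphere has a $(\xi/4)$-net of size at most $(9/\xi)^q$. The conditioned samples contribute at most $q/N\le\xi/4$. By Hoeffding's inequality, $z$ is bad with conditional probability at most $\vartheta=(9/\xi)^qe^{-N\xi^2/2}$.

Put $f_I=\sum_{j\in I}f(\cdot,\omega_j)$. The volume of a Minkowski sum expands into nonnegative mixed volumes, each involving at most $q$ summands [12, Section 5.1]. Therefore

$$
\operatorname{vol}\partial F_N(z)\le N^{-q}\sum_{|I|=q}\operatorname{vol}\partial f_I(z).
$$

Only finitely many $z$ give a positive volume, and almost every $v$ selects one of them. Subdifferentials at distinct points overlap in null sets, so $\sum_z\operatorname{vol}\partial f_I(z)\le q^q$. Hence

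$$
\mathbb P(\hat z\text{ is bad})\le(2\xi)^{-q}\,\mathbb E\sum_z\mathbf 1_{z\text{ bad}}\operatorname{vol}\partial F_N(z)
\le(2\xi N)^{-q}\binom Nq q^q\,\vartheta\le\Big(\frac e{2\xi}\Big)^q\vartheta.\qquad∎
$$

We now prove the proposition. Minimizing (5) over $t$ gives a nonnegative combination of the sample mean and of sample CVaRs at levels $\beta_k-v_{d+k}$, plus the tilt in $x$. The total weight of this combination is at least $1-\varepsilon/4$. Moving $x_i$ towards $[0,G_i]$ from outside lowers every $Q(x,\omega)$ at a rate above $\varepsilon r_i$, while the tilt has slope at most $\varepsilon r_i/4$. So a minimizer exists, and $\hat x\in\mathcal X$.

The subgradients of $f$ have components $\zeta\rho_i$ and $\alpha_k(1-\theta_k/\beta_k)$. Here $\rho\in\partial Q$, each $\theta_k\in[0,1]$ equals $1$ if $Q>t_k$ and $0$ if $Q<t_k$, and

$$
\zeta=\alpha_0+\sum_k\alpha_k\theta_k/\beta_k\in[0,M].
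$$

Apply Lemma 14 in the variables $Mr_ix_i$ and $\alpha_kt_k/\beta_k$. With probability at least $1-\delta$, there are such selections at $(\hat x,\hat t)$ with

$$
|\mathbb E[\zeta\rho_i]|\le2\xi Mr_i,\qquad|\mathbb E\theta_k-\beta_k|\le2\xi.
$$

Raise $\theta_k$ on the costliest scenarios where it is below one, or lower it on the cheapest scenarios where it is positive, until its mean is $\beta_k$. The resulting density $\zeta'$ attains $\mathcal R(Q(\hat x,\cdot))$, and $\mathbb E|\zeta'-\zeta|\le2\xi M$. Thus $|\mathbb E[\zeta'\rho_i]|\le\varepsilon r_i$. At the prices of Lemma 1(b), we have $\pi_i(y)-\pi_i(\hat x_i)\le-\rho_i(y-\hat x_i)$. Multiplying by $\zeta'$ and taking expectations gives the result. ∎

### A.4. Proof of Proposition 13

Let $m=2n+1$, $t_0(s)=s$ and $t_k(s)=2\operatorname{dist}(2^{k-1}s,\mathbb Z)$, so that $t_k=\min\{2t_{k-1},2-2t_{k-1}\}$ on $[0,1]$. As in [16], the function

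$$
\psi(s)=s-\sum_{k=1}^m4^{-k}t_k(s)
$$

is the piecewise linear interpolant of $s^2$ on the grid $2^{-m}\mathbb Z\cap[0,1]$.

Let the scenario $k$ be uniform on $\{n+2,\dots,m\}$. Take $\mu=4^{-m-1}$ and a small $\sigma\in(0,\frac1{10}]$, and define

$$
\begin{aligned}
y_k(s)&=\tfrac12+\sigma\big(\psi(s)+\mu t_k(s)\big),\\
\Psi(x,k)&=\max\{x_2,\ 2y_k(x_1)-x_2\}-\sigma(1+2N2^{-k})\,x_1.
\end{aligned}
$$

All slopes of $\Psi$ lie in $[-1,1]$. We take $r_{v,i}=1$ and $r_{u,i}=2$.

To compute $y_k$ by a linear program, relax the recursion to $0\le t_j\le\min\{2t_{j-1},2-2t_{j-1}\}$. The reward for increasing $t_j$ is at least $4^{-j}-\mu$. By backward induction, its effect on later stages is at most $\sum_{l=j+1}^m2^{l-j}4^{-l}\le4^{-j}-4^{-m}$. The relaxation is therefore exact. With one shared variable for $\psi$, the program has $O(n)$ nonzero coefficients, and Lemma 2 applies.

For a sample $k_1,\dots,k_N$, put $\hat s=\frac12+\sum_j2^{-k_j}$. This is a grid point in $[\frac12,\frac58]$. Since $\max\{x_2,2y-x_2\}=|x_2-y|+y$, an optimal $x_2$ is a median of the values $y_{k_j}(x_1)$. After eliminating $x_2$, the sample objective is a constant plus

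$$
\sigma\big(\psi(x_1)-2\hat sx_1+\mu\chi(x_1)\big),
$$

where $\chi$ is $2^{m+1}$-Lipschitz. The function $\psi(s)-2\hat ss$ increases at rate at least $2^{-m}>\mu2^{m+1}$ as $s$ moves away from $\hat s$. Hence $\hat x_1=\hat s$.

We have $\frac12\le\hat x_2\le\frac12+2\sigma$, and $\Psi=|x_2-\frac12|+\frac12+O(\sigma)$. So $\hat x$ is $\gamma$-optimal when $\sigma$ is small enough.

Each $t_k$ is subadditive, $t_k(\frac12)=0$ for $k\ge2$, and $\sum_{k\ge1}t_k(2^{-j})<2$. Therefore $\sum_{k\ge2}t_k(\hat s)\le2N$, and a fresh scenario has $t_k(\hat s)\ge\frac12$ with probability at most $4N/n$.

In contrast, a sampled scenario satisfies $t_{k_j}(\hat s)=1-t_{k_j}(\hat s-2^{-k_j})$, and $\hat s-2^{-k_j}$ is independent of $k_j$. The same bound then gives $\mathbb P(t_{k_j}(\hat s)\le\frac12)\le4N/n$. By Markov's inequality, with probability at least $1-8N/n$, more than half of the sample has $t_{k_j}(\hat s)>\frac12$.

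On this event, $\hat x_2>y_k(\hat s)$ in every scenario with $t_k(\hat s)<\frac12$, and Lemma 1(a) gives $h_2=-1$ there. In all other scenarios $h_2\le1<r_{u,2}$. By (2), $\pi_2(\hat x_2)=\hat x_2h_2$, and its expectation is at most $-(1-8N/n)\hat x_2$. ∎
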